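# WHEN DO THREE MEASUREMENTS DETERMINE A MIXTURE?

Claude

*Autonomous unpublished manuscript*

Three conditionally i.i.d. measurements identify a finite mixture among the mixtures that satisfy a rank condition. We ask when this solution is the only mixture of any kind, discrete or continuous, that generates the data. Suppose that the components are linearly independent, have positive continuous densities on a common open interval, and have likelihood ratios with limits at its endpoints. Then the solution is unique if and only if no two components have a likelihood ratio that is bounded away from zero and infinity. For general mixing distributions we give a necessary condition and a sufficient one, the latter strengthening completeness. With bounded heterogeneity, they settle the question for location models with log-concave errors and for one-parameter exponential families whose statistic ranges over an interval or over consecutive integers. Even when uniqueness fails, a complete solution attains sharp lower bounds on several measures of heterogeneity. Finite-mixture approximations with a growing number of components are consistent for every mixture that the data determine and, with a penalty, for every complete mixture.

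Keywords: completeness, continuous mixture, finite-mixture model, partial identification, repeated measurements.

## I INTRODUCTION

Mixture models describe populations whose members differ in ways that are not observed. When each unit is measured several times, the mixture can be recovered without parametric restrictions; see Hall and Zhou (2003) and Allman, Matias, and Rhodes (2009). For measurements that are i.i.d. given the unit's type, Bonhomme, Jochmans, and Robin (2012), henceforth BJR, show constructively that three measurements suffice under a rank condition. This condition requires finitely many types with linearly independent distributions.

The rank condition plays two roles. It ensures that the construction returns a solution, and it rules out every competing mixture that violates it. Whether a solution exists can be read off the distribution of the data. The exclusion of competitors is an assumption, and much depends on it. Without it, the rank of the bivariate distribution is in general only a lower bound on the number of types (Kasahara and Shimotsu, 2014; Kwon and Mbakop, 2021). Moreover, BJR find signs that heterogeneity in their earnings data is continuous. The counterpart of the rank condition is then completeness (Hu and Schennach, 2008), which is known to be untestable in related models (Canay, Santos, and Shaikh, 2013).

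In this paper competitors are unrestricted, except that measurements remain conditionally i.i.d. Following Vandermeulen and Scott (2019), we call a mixture *determined* if no other mixture generates the same distribution of the data. We find that, with three measurements, this property turns on the tails of the components.

For finite mixtures that satisfy the rank condition and have regular tails, the answer is exact. The mixture is determined if and only if no two components have a likelihood ratio bounded away from zero and infinity. The criterion concerns the BJR solution alone, so it is a property of the observable distribution. When it holds, the number of types, the components, and the mixing proportions are identified with no further assumption. When it fails, the same data are generated by mixtures with arbitrarily many types. Thus every finite mixture of normals is determined, while no mixture of two or more Student distributions with common degrees of freedom is.

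For arbitrary mixing distributions we obtain a necessary condition and a sufficient condition. The sufficient condition holds in the mixed proportional hazard model with any frailty distribution. With bounded heterogeneity it also holds in location models with light-tailed errors, in normal location-scale models with continuous and strictly monotone volatility, and in smooth models whose support moves with the type. For bounded heterogeneity and log-concave errors, a nondegenerate location mixture is determined exactly when one tail of the error is lighter than exponential.

A complete solution keeps a meaning when it is not determined. Among all mixtures that fit the data, it minimizes every operator convex measure of heterogeneity in conditional means, the Theil index being one example. We also show that finite-mixture approximations recover determined mixtures, and with a penalty complete ones, from three periods. This justifies discretization in the manner of Heckman and Singer (1984) with nonparametric components. The theory of Bonhomme, Lamadon, and Manresa (2022), in contrast, lets the panel lengthen. We do not derive rates of convergence.

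The closest work is Vandermeulen and Scott (2019). They show that four measurements determine any finite mixture with linearly independent components, and that three need not. They also show that two suffice under joint irreducibility, which requires every probability measure in the span of the components to be a convex combination of them. This already fails for two normals with different variances. The further results on determinedness in Vandermeulen and Saitenmacher (2022) give sufficient conditions for finite mixtures and an even number of measurements. Tail orderings were used by Teicher (1963) within known families, and by Jochmans, Henry, and Salanié (2017) as a restriction on all candidate models. Here competitors need not satisfy any tail condition. With two components, our question reduces to the classical moment problem on an interval (Karlin and Shapley, 1953). Our general argument uses the Gram construction from that literature and the idea behind flat extensions (Curto and Fialkow, 1996).

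Section II contains the identification results, and Section III turns to estimation. Section IV verifies our conditions in four classes of models. Auxiliary lemmata and the remaining proofs are in two appendices.

## II IDENTIFICATION

Let $\mathscr Y$ be a complete separable metric space and let $\mathscr P$ be its set of Borel probability measures, with the weak topology. A *mixture* is a Borel probability measure $G$ on $\mathscr P$. Each unit draws its type $P$ from $G$, and then draws $y_1,y_2,y_3$ independently from $P$. The measurements have distribution

$$F_G\equiv\int P^{\otimes3}\,G(\mathrm dP).$$

Equating a type with its distribution removes any labeling problem. The identified set is $\mathscr I(G)\equiv\{G':F_{G'}=F_G\}$, and $G$ is determined if $\mathscr I(G)=\{G\}$.

For bounded measurable $g$, write $\theta_g(P)\equiv\int g\,\mathrm dP$. Then

$$\mathbb E[g_1(y_1)g_2(y_2)g_3(y_3)]=\int\theta_{g_1}\theta_{g_2}\theta_{g_3}\,\mathrm dG'\qquad\text{for all }G'\in\mathscr I(G).\tag{2.1}$$

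Fix a convergence-determining sequence of continuous functions $\chi_1=1,\chi_2,\ldots$ with $|\chi_j|\le1$, and write $\theta_j\equiv\theta_{\chi_j}$. Such a sequence always exists (Ethier and Kurtz, 1986, Section 3.4); on $[-1,1]$ the Chebyshev polynomials will do. A finite signed measure that integrates every $\chi_j$ to zero is zero. Applying this one coordinate at a time gives the same property for products of the $\chi_j$ on $\mathscr Y^n$.

For a finite signed measure $\kappa$ and a finite measure $\nu$, write $\kappa\preceq\nu$ if there is a finite $C$ such that $|\kappa(B)|\le C\nu(B)$ for all Borel sets $B$.

### 2.1 Finite mixtures

We start from the solution that BJR construct.

**Assumption 2.1** (Rank condition)**.** *$G=\sum_{k=1}^K\omega_k\delta_{P_k}$, where all $\omega_k>0$ and $P_1,\ldots,P_K$ are linearly independent.*

Call a set $S$ of two or more components *tied* if

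$$P_k^{\otimes3}\preceq\sum_{j\in S\setminus\{k\}}P_j^{\otimes3}\qquad\text{for every }k\in S.$$

A pair is tied exactly when $P_j\preceq P_k\preceq P_j$, that is, when its likelihood ratio is bounded away from zero and infinity. Under the next condition only pairs matter.

**Assumption 2.2** (Regular tails)**.** *The components have positive continuous densities $f_1,\ldots,f_K$ on a common interval $(\underline y,\overline y)$, possibly unbounded, and put no mass outside it. Each ratio $f_j/f_k$ has a limit in $[0,\infty]$ at both endpoints.*

Neither assumption is imposed on the other members of $\mathscr I(G)$.

**Theorem 2.1** (Finite mixtures)**.** *Let Assumption 2.1 hold.*

*(i) If no set of components is tied, then $G$ is determined.*

*(ii) If some pair is tied, then $\mathscr I(G)$ contains finite mixtures with arbitrarily many components.*

*(iii) If Assumption 2.2 also holds, then $G$ is determined if and only if no ratio $f_j/f_k$ with $j\ne k$ is bounded away from zero and infinity.*

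To prove (i), take any $G'\in\mathscr I(G)$. By linear independence there are bounded functions $g_k$ with $\theta_{g_k}(P_j)=1\{j=k\}$. Put $p_k\equiv\theta_{g_k}$. For each $i$, the function $h=\chi_i-\sum_k\theta_i(P_k)g_k$ integrates to zero under every component. Hence (2.1) gives $\int\theta_h^2\,\mathrm dG'=\int\theta_h^2\,\mathrm dG=0$. It follows that

$$P=\sum_{k=1}^Kp_k(P)P_k\qquad\text{for }G'\text{-almost every }P.\tag{2.2}$$

Applying (2.1) to $g_k$, $g_k$, and an indicator function further gives

$$\int p_k(P)^2\,P\;G'(\mathrm dP)=\omega_kP_k.\tag{2.3}$$

This identity underlies the reweighting form of the density estimator of BJR. What matters here is that the weight is a square, so it stays nonnegative under every competitor.

By (2.2) and (2.3), $p_k^2G'/\omega_k$ is a probability measure with mean $P_k$. It is carried by the compact convex set of probability measures in the span of the components. Let $\mathscr C_k$ be the convex hull of its support. Then $P_k$ lies in the relative interior of $\mathscr C_k$. Otherwise some linear functional that is not constant on $\mathscr C_k$ would be maximized at the mean, and hence on the whole support, which is impossible. As $\mathscr C_k$ is bounded, there is an $\epsilon>0$ such that $P_k+\epsilon(P_k-P)\in\mathscr C_k$ for all $P\in\mathscr C_k$. This measure is nonnegative, so $P\le(1+1/\epsilon)P_k$. We conclude that there is a constant $C$ such that, for all $k$ and $G'$-almost every $P$,

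$$p_k(P)\ne0\quad\Longrightarrow\quad P\le CP_k.\tag{2.4}$$

Now argue by induction on $K$. The case $K=1$ follows from (2.2). For $K\ge2$ the full set is not tied, so we may relabel to have $P_K^{\otimes3}\not\preceq\sum_{j<K}P_j^{\otimes3}$. By (2.2), almost every $P\ne P_K$ has $p_j(P)\neq0$ for some $j<K$. Therefore (2.4) yields

$$\omega_KP_K^{\otimes3}\le F_G=F_{G'}\le G'(\{P_K\})P_K^{\otimes3}+C^3\sum_{j<K}P_j^{\otimes3}.$$

This forces $G'(\{P_K\})\ge\omega_K$. Subtract $\omega_K\delta_{P_K}$ from both $G$ and $G'$, and divide by $1-\omega_K$. The results are two mixtures with the same trivariate distribution, the first of which has $K-1$ components and satisfies the hypotheses. They coincide by induction, which proves (i).

For (ii), suppose that $P\ne Q$ satisfy $\epsilon P\le Q$ and $\epsilon Q\le P$ for some $\epsilon>0$. Then

$$P^{(t)}\equiv(1-t)P+tQ,\qquad -\epsilon\le t\le1+\epsilon,\tag{2.5}$$

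are probability measures. Let $\tau_\epsilon$ put mass $\frac12(1+2\epsilon)^{-2}$ on each of $-\epsilon$ and $1+\epsilon$, and the remainder on $\frac12$. It is symmetric about $\frac12$ with variance $\frac14$, so its first three moments are those of $\tau_0=\frac12(\delta_0+\delta_1)$. Because $(P^{(t)})^{\otimes3}$ is a cubic in $t$, drawing $t$ from $\tau_\epsilon$ or from $\tau_0$ gives the same trivariate distribution. Make this substitution on equal portions of the masses of a tied pair. Averaging over finitely many small values of $\epsilon$ gives (ii).

For (iii), it remains to show that a set $S$ containing no tied pair is not tied. At either endpoint, the relation $\lim f_j/f_k<\infty$ is a total preorder, which ranks components by the weight of their tails. Let $S_1$ consist of the heaviest members of $S$ at $\underline y$, and let $k$ be a heaviest member of $S_1$ at $\overline y$. If $j\in S\setminus S_1$, then $f_j/f_k\to0$ at $\underline y$. If $j\in S_1\setminus\{k\}$, then $f_j/f_k$ has a positive finite limit at $\underline y$ and a finite limit at $\overline y$. The latter is zero, since the pair is not tied. Hence, for fixed $y_3$,

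$$\lim_{y_2\to\overline y}\;\lim_{y_1\to\underline y}\sum_{j\in S\setminus\{k\}}\prod_{t=1}^3\frac{f_j(y_t)}{f_k(y_t)}=0.$$

If $S$ were tied, continuity would bound this sum away from zero everywhere. This completes the proof. □

Distinct normal densities are strictly ordered by their right tails, and so they are linearly independent. Every finite normal mixture is therefore determined. The same reasoning applies to the Beta mixture in the first experiment of BJR. On the other hand, two or more densities that are bounded away from zero and infinity on a common support never give a determined mixture.

Two measurements would not suffice in Theorem 2.1. Take $P=\mathcal N(0,1)$ and $Q=\mathcal N(0,2)$, with weight $\omega\in(0,1)$ on $Q$. Then $P^{(t)}$ is a probability measure for $0\le t\le1+\epsilon$ with $\epsilon=2^{-1/2}$. A suitable distribution of $t$ on $\{0,\omega,1+\epsilon\}$ has both of its first two moments equal to $\omega$, and so reproduces the bivariate distribution.

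Nor can Assumption 2.1 be dropped for $G$ itself. The densities $2(1-y)$, $1$, and $2y$ on $(0,1)$ contain no tied pair, and they correspond to $t=0,\frac12,1$ on a line. Remove masses $\eta,6\eta,\eta$ from them and add $4\eta$ at each of $t=\frac14$ and $t=\frac34$. The first three moments of $t$ do not change.

### 2.2 General mixtures

The proof above removes one atom at a time, and (2.4) relies on finite dimension. Continuous heterogeneity needs a different argument. For $u\in\mathsf L_2(G)$, define the finite signed measure

$$\mathsf Mu\equiv\int u(P)\,P\;G(\mathrm dP).$$

The mixture $G$ is *complete* if $\mathsf Mu=0$ implies $u=0$. For finite mixtures this is Assumption 2.1. Call a Borel set of types $A\subset\mathscr P$ *tail-closed* if, for all $u\in\mathsf L_2(G)$,

$$\mathsf Mu\preceq\mathsf M1_A\quad\Longrightarrow\quad u=0\ \text{ almost everywhere outside }A.$$

In words, a signed combination of types can have tails as light as those of the subpopulation $A$ only if it uses no type outside $A$. Completeness says that the empty set is tail-closed.

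**Theorem 2.2** (General mixtures)**.** *Let $G$ be any mixture.*

*(i) If $G$ is complete and its tail-closed sets generate the Borel $\sigma$-field of $\mathscr P$ up to $G$-null sets, then $G$ is determined.*

*(ii) If two independent draws $P,Q$ from $G$ satisfy $P\ne Q$ and $P\preceq Q\preceq P$ with positive probability, then $G$ is not determined.*

The idea behind (i) is as follows. Two measurements yield an isometry from $\mathsf L_2(G)$ into $\mathsf L_2(G')$ for any competitor $G'$. The third measurement, through the analog of (2.3), forces this isometry to send functions living on a tail-closed set and on its complement to functions with disjoint supports. It must then preserve products, and so all higher moments of $G$ and $G'$ agree. When types are indexed by a scalar $x$, it suffices to show that each set $\{x\le a\}$ is tail-closed. We do so in Section IV.

### 2.3 Bounds

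We next ask what the spectral construction delivers when the mixture is not determined. Let $\mathscr H$ be a set of bounded measurable functions that includes the constant one. Let $V$ be the closed span of $\{\theta_h:h\in\mathscr H\}$ in $\mathsf L_2(G)$. For bounded measurable $g$, let $D_g$ be the self-adjoint operator on $V$ that multiplies by $\theta_g$ and projects back onto $V$. Define

$$b(\psi,g)\equiv\langle1,\psi(D_g)1\rangle.$$

By (2.1), both $\langle\theta_h,\theta_{h'}\rangle$ and $\langle\theta_h,D_g\theta_{h'}\rangle$ are moments of the data, so $b(\psi,g)$ depends on $G$ only through $F_G$. When $\mathscr H$ consists of finitely many basis functions, $D_g$ is represented by a whitened matrix of the kind that BJR diagonalize. Then $b(\psi,g)$ is a weighted average of $\psi$ over its eigenvalues.

A function is *operator convex* on an interval if it is convex, in the positive-semidefinite order, on self-adjoint operators with spectrum in that interval. We also introduce

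$$\mu(P)\equiv\big(2^{-j}\theta_j(P)\big)_{j\ge1}\in\ell_2,\qquad R(G)\equiv\int\|\mu(P)\|^4\,G(\mathrm dP).$$

**Theorem 2.3** (Sharp bounds)**.** *(i) Let $G$ be any mixture, and let $\psi$ be continuous and operator convex on a compact interval containing the range of $g$. Then*

$$\int\psi(\theta_g)\,\mathrm dG'\ge b(\psi,g)\qquad\text{for all }G'\in\mathscr I(G).$$

*If $G$ is complete and $\mathscr H$ contains every $\chi_j$, then $G$ attains the bound.*

*(ii) If $G$ is complete, then it is the unique minimizer of $R$ on $\mathscr I(G)$. In particular, an identified set has at most one complete member.*

On $(0,\infty)$, the functions $t\log t$ and $-\log t$ are operator convex, as are $-t^\rho$ for $0<\rho<1$ and $t^\rho$ for $-1\le\rho<0$ (Bhatia, 1997, Chapter V). Suppose that earnings are bounded away from zero and infinity. Mean earnings are identified, so part (i) bounds from below the Theil index and the mean logarithmic deviation of individual expected earnings. It does the same for Atkinson indices with inequality aversion up to two. Thus, if a complete solution fits the data but is not the true mixture, it cannot overstate any of these indices.

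## III ESTIMATION

Let $(y_{n1},y_{n2},y_{n3})$, $n=1,\ldots,N$, be a random sample from $F_G$. Put $\phi(y)\equiv\mu(\delta_y)$, which has norm at most one, and let

$$\Sigma(G)\equiv\int\mu(P)^{\otimes3}\,G(\mathrm dP),\qquad\widehat\Sigma\equiv\frac1N\sum_{n=1}^N\phi(y_{n1})\otimes\phi(y_{n2})\otimes\phi(y_{n3}).$$

These are weighted arrays of trivariate Fourier coefficients. In the $\ell_2$ norm, $\mathbb E\|\widehat\Sigma-\Sigma(G)\|^2\le1/N$. Throughout, $\mathcal D$ is any metric for the weak convergence of mixtures.

### 3.1 Mixing distribution

Choose an integer $K_N$ and a penalty $\eta_N\ge0$. Let $\widehat G$ minimize

$$\|\Sigma(G')-\widehat\Sigma\|+\eta_NR(G')$$

to within $N^{-1/2}$ over mixtures $G'$ with at most $K_N$ components. A measurable choice exists because the search can be confined to a countable dense set.

**Theorem 3.1** (Discretization)**.** *Let $K_N\to\infty$ and $\eta_N\to0$. Then $\mathcal D(\widehat G,G)\xrightarrow{P}0$ if either (i) $G$ is determined, or (ii) $G$ is complete and $\eta_N^2\min\{N,K_N\}\to\infty$.*

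Part (i) allows $\eta_N=0$ and places no upper limit on $K_N$. No pretest for the number of components is needed, and one need not know whether heterogeneity is discrete or continuous. For identifiable finite mixtures, consistency of a related least-squares estimator was shown by Ritchie, Vandermeulen, and Scott (2020).

### 3.2 Confidence sets

For $\alpha\in(0,\frac12)$, let $\widehat{\mathscr C}$ be the set of all mixtures $G'$ with $\|\Sigma(G')-\widehat\Sigma\|\le(\alpha N)^{-1/2}$.

**Theorem 3.2** (Confidence sets)**.** *(i) For every mixture $G$ and every $N$, $\widehat{\mathscr C}$ contains $G$ with probability at least $1-\alpha$. (ii) If $G$ is determined, the $\mathcal D$-diameter of $\widehat{\mathscr C}$ tends to zero in probability. (iii) If $G$ is not determined, no confidence set with property (i) has a diameter that tends to zero in probability under $G$.*

Although our conditions concern tails, their conclusion is stable. By Lemma A.2, any mixture whose data distribution is close to that of a determined mixture is itself close to that mixture. A small change in the tails can therefore create only a small identified set.

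## IV ILLUSTRATIONS

We now let $G$ be the distribution of $P_x$, where $x$ is a latent variable and $x\mapsto P_x$ is measurable. The distribution of $x$ may be discrete, continuous, or singular, subject only to the stated support restrictions. Errors are independent of $x$ and across measurements.

**Model 1: Exponential families.** Let $P_x(\mathrm dy)=e^{xt(y)-c(x)}\nu(\mathrm dy)$, with $x$ real and bounded above. The support of the statistic $t(y)$ contains an infinite increasing arithmetic progression.

**Model 2: Location.** Let $y=x+\varepsilon$ in $\mathbb R^d$. Each coordinate of $x$ is bounded above, and $\mathbb E[e^{s'\varepsilon}]<\infty$ for all $s\in[0,\infty)^d$.

**Model 3: Location and scale.** Let $y=x+\varsigma(x)\varepsilon$, with $\varepsilon$ standard normal. The variable $x$ lies in a compact interval on which $\varsigma$ is positive, continuous, and strictly monotone.

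**Model 4: Moving support.** Let $x$ lie in a bounded interval $(\underline x,\overline x]$. On $(\underline x,\infty)$, the measure $P_x$ has density $f(y|x)=(x-y)^rh(y,x)1\{y<x\}$ for an integer $r\ge0$. The function $h$ and its first $r+1$ derivatives in $x$ are continuous on $\{\underline x\le y\le x\le\overline x\}$, and $h(y,y)>0$ on $[\underline x,\overline x]$.

**Theorem 4.1** (Continuous heterogeneity)**.** *In each of Models 1–4, $G$ is complete and determined.*

The researcher is not assumed to know that any of these models holds. If the data have the distribution that one of them implies, then every conditionally i.i.d. representation of the data is that model, with the same mixing distribution.

Model 1 includes the mixed proportional hazard model, with survival function $e^{-\xi\Lambda(y)}$ for a continuous $\Lambda$ that increases from zero to infinity. Here $t=\Lambda$ and $x=-\xi<0$, so any distribution of the frailty $\xi>0$ is allowed. It likewise includes all scale mixtures of normals, and Poisson mixtures with bounded positive means. Model 3 is a continuous version of the pattern that BJR report for earnings, where volatility falls as the level rises.

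Model 2 includes normal errors with a common variance. We recall an argument based on Hardy's uncertainty principle, from work on exchangeable Gaussian sequences, by which two measurements suffice in that special case. We cannot supply a reference and do not use the argument, but we claim no novelty for that case.

In two settings the necessary and sufficient conditions meet.

**Theorem 4.2** (Dichotomies)**.** *Let $x$ be real and bounded, and suppose that $G$ is not a point mass.*

*(i) Let $P_x$ be a one-parameter exponential family in which the support of $t(y)$ is an interval or a set of consecutive integers. Then $G$ is determined if and only if that support is unbounded.*

*(ii) Let $y=x+\varepsilon$, where $\varepsilon$ has a log-concave density. Then $G$ is determined if and only if $\mathbb E[e^{s\varepsilon}]$ is finite for all $s>0$ or for all $s<0$.*

In part (ii), normal, uniform, exponential, and extreme-value errors give determined mixtures. Logistic and Laplace errors do not.

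## V CONCLUSION

For the classes in Theorems 2.1(iii) and 4.2, three measurements determine a mixture exactly when distinct types have different tails. The rank or completeness condition then need not be imposed on competitors. Otherwise it selects one member of the identified set, which minimizes the measures of heterogeneity in Theorem 2.3.

Outside those classes, a gap remains between our necessary and sufficient conditions. In particular, we do not know whether a mixture that satisfies the rank condition can fail to be determined when it has a tied set but no tied pair. The rate at which the confidence sets shrink is also open. It should depend on how much probability lies where likelihood ratios are extreme, and it may be slow.

## APPENDIX A: AUXILIARY RESULTS

The first lemma links a complete mixture to an arbitrary competitor. The second supplies the compactness used in Section III. The third is the classical theorem on bounded moments (Mikusiński, 1951), for which we include a short proof. We write $\mathsf M'$ for the operator $\mathsf M$ formed with $G'$.

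**Lemma A.1** (Isometry)**.** *Let $G$ be complete and let $G'\in\mathscr I(G)$. The $\theta_j$ span a dense subspace of $\mathsf L_2(G)$, and there is a linear isometry $U:\mathsf L_2(G)\to\mathsf L_2(G')$ with $U\theta_g=\theta_g$ for all bounded measurable $g$. Moreover:*

*(i) $\mathsf M'v=\mathsf M(U^*v)$ for all $v\in\mathsf L_2(G')$.*

*(ii) $\int(Uu_1)(Uu_2)\theta_g\,\mathrm dG'=\int u_1u_2\theta_g\,\mathrm dG$ for all $u_1,u_2\in\mathsf L_2(G)$ and all bounded measurable $g$.*

*(iii) If $U(\theta_ju)=\theta_j\,Uu$ for all $j$ and all $u\in\mathsf L_2(G)$, then $G'=G$.*

**Lemma A.2** (Compactness)**.** *If $\Sigma(G_n)\to\Sigma(G)$, then every subsequence of $G_n$ has a further subsequence that converges weakly to a member of $\mathscr I(G)$.*

**Lemma A.3** (Bounded moments)**.** *Let $\kappa$ be a finite signed measure on $(-\infty,\overline x]$ and let $\delta>0$. If $|\int e^{n\delta x}\kappa(\mathrm dx)|\le Ce^{n\delta a}$ for $n=0,1,\ldots$, then $\kappa$ vanishes on $(a,\infty)$.*

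## APPENDIX B: PROOFS

**Proof of Lemma A.1.** If $u$ is orthogonal to every $\theta_j$, then $\mathsf Mu$ integrates every $\chi_j$ to zero. So $\mathsf Mu=0$ and $u=0$, which gives density. By (2.1), the functions $\theta_g$ have the same inner products under $G$ and $G'$. The map $\theta_g\mapsto\theta_g$ is therefore well defined and extends to an isometry $U$. Note that $U1=1$.

For (i), let $B$ be a Borel set and $g=1_B$. Then

$$\mathsf M'v(B)=\langle v,U\theta_g\rangle=\langle U^*v,\theta_g\rangle=\mathsf M(U^*v)(B).$$

For (ii), the identity is (2.1) when $u_1$ and $u_2$ are of the form $\theta_h$. Both sides are continuous in $(u_1,u_2)$ because $\theta_g$ is bounded.

For (iii), induction gives $U(\theta_{j_1}\cdots\theta_{j_n})=\theta_{j_1}\cdots\theta_{j_n}$. Taking inner products with $U1=1$ shows that all such products have the same mean under $G$ and $G'$. Hence $\int P^{\otimes n}\,\mathrm dG=\int P^{\otimes n}\,\mathrm dG'$ for all $n$. The mixing measure of an infinite conditionally i.i.d. sequence is unique (Hewitt and Savage, 1955), so $G'=G$. □

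**Proof of Lemma A.2.** Since $\chi_1=1$ and the $\chi_j$ are convergence determining, the mean measures $\overline P_n\equiv\int P\,G_n(\mathrm dP)$ converge weakly. They are thus tight. Given $\epsilon>0$, choose compact sets $B_m\subset\mathscr Y$ with $\sup_n\overline P_n(B_m^c)\le\epsilon4^{-m}$. The set of $P$ with $P(B_m^c)\le2^{-m}$ for all $m\ge1$ is compact. By Markov's inequality it has $G_n$-probability at least $1-\epsilon$. Hence the $G_n$ are tight.

Each product $\theta_i\theta_j\theta_k$ is bounded and continuous, so any limit point $G'$ satisfies $\Sigma(G')=\Sigma(G)$. This implies $F_{G'}=F_G$. □

**Proof of Lemma A.3.** Let $\widetilde\kappa$ be the image of $\kappa$ under $\lambda=e^{\delta x}$. The function $\int(z-\lambda)^{-1}\widetilde\kappa(\mathrm d\lambda)$ is analytic off $[0,e^{\delta\overline x}]$. Its expansion at infinity is $\sum_nz^{-n-1}\int\lambda^n\,\mathrm d\widetilde\kappa$, which converges for $|z|>e^{\delta a}$. So the function continues analytically across $(e^{\delta a},\infty)$, with the same values from above and below. By Stieltjes inversion, $\widetilde\kappa$ vanishes there. □

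**Proof of Theorem 2.2.** *Part (i).* Let $G'\in\mathscr I(G)$, take $U$ from Lemma A.1, and fix a tail-closed set $A$. Let $u$ and $w$ be bounded functions such that $u$ vanishes outside $A$ and $w$ vanishes on $A$. We claim that

$$(Uu)(Uw)=0\qquad G'\text{-almost everywhere}.\tag{B.1}$$

Put $v\equiv\operatorname{sign}(Uw)\min\{1,(Uu)^2\}$. By Lemma A.1(i) and (ii), every Borel set $B$ satisfies

$$|\mathsf M(U^*v)(B)|=|\mathsf M'v(B)|\le\int(Uu)^2P(B)\,\mathrm dG'=\int u^2P(B)\,\mathrm dG\le\|u\|_\infty^2\,\mathsf M1_A(B).$$

Because $A$ is tail-closed, $U^*v$ vanishes outside $A$. Therefore

$$0=\langle U^*v,w\rangle=\langle v,Uw\rangle=\int|Uw|\min\{1,(Uu)^2\}\,\mathrm dG',$$

which proves (B.1).

The functions $U1_A$ and $U1_{A^c}$ sum to one, and their product is zero by (B.1). Hence $U1_A=1_{A'}$ for some Borel set $A'$. For any bounded $u$, (B.1) now shows that $U(1_Au)$ vanishes outside $A'$ and that $U(1_{A^c}u)$ vanishes on $A'$. By density,

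$$U(1_Au)=1_{A'}\,Uu\qquad\text{for all }u\in\mathsf L_2(G).\tag{B.2}$$

Consider the class of Borel sets $A$ for which (B.2) holds with some $A'$. It contains the $G$-null sets and is closed under complements and finite intersections. By dominated convergence it is closed under countable intersections. As it contains the tail-closed sets, it contains all Borel sets.

It follows that $U(wu)=(Uw)(Uu)$ for simple $w$. This extends to bounded $w$ by uniform approximation, since the left side converges in $\mathsf L_2(G')$ and the right side in $\mathsf L_1(G')$. Taking $w=\theta_j$ and applying Lemma A.1(iii) gives $G'=G$.

*Part (ii).* For some $\epsilon>0$, the Borel set $E$ of pairs $P\ne Q$ with $\epsilon P\le Q$ and $\epsilon Q\le P$ has positive probability under $G\otimes G$. Draw $(P,Q)$ from $G\otimes G$. Then draw $t$ from $\tau_\epsilon$ if the pair is in $E$, and from $\tau_0$ otherwise. Let $G'$ be the distribution of $P^{(t)}$ in (2.5). Using $\tau_0$ throughout would give $G$, so $F_{G'}=F_G$.

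The fourth moment of $\tau_\epsilon$ exceeds that of $\tau_0$ by $(\epsilon+\epsilon^2)/4$. Hence

$$\int\theta_j^4\,\mathrm dG'-\int\theta_j^4\,\mathrm dG=\frac{\epsilon+\epsilon^2}{4}\int_E\big(\theta_j(P)-\theta_j(Q)\big)^4\,\mathrm d(G\otimes G).$$

This is positive for some $j$, so $G'\ne G$. □

**Proof of Theorem 2.3.** For (i) we use the inequality of Davis (1957). Let $X$ be a self-adjoint operator whose spectrum lies in an interval on which $\psi$ is operator convex, and let $\Pi$ be the orthogonal projection onto a closed subspace $V$. Then $\psi(\Pi X|_V)\le\Pi\psi(X)|_V$.

Apply this in $\mathsf L_2(G')$, with $X$ equal to multiplication by $\theta_g$, and evaluate the quadratic forms at $1\in V$. The right side gives $\int\psi(\theta_g)\,\mathrm dG'$. The left side gives $b(\psi,g)$, which is the same for $G$ and $G'$. If $G$ is complete and $\mathscr H$ contains every $\chi_j$, then $V=\mathsf L_2(G)$ by Lemma A.1, and equality holds at $G$.

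For (ii), let $G'\in\mathscr I(G)$. Lemma A.1(ii) with $u_2=\theta_j$ and $g=\chi_i$ shows that $U^*(\theta_i\theta_j)=\theta_i\theta_j$. Since $UU^*$ is an orthogonal projection, Pythagoras' theorem gives

$$R(G')-R(G)=\sum_{i,j}4^{-i-j}\int\big(\theta_i\theta_j-U(\theta_i\theta_j)\big)^2\,\mathrm dG'\ge0.$$

If equality holds, then $U(\theta_iu)=\theta_i\,Uu$ for $u=\theta_j$, and hence for all $u$ by density. Lemma A.1(iii) then gives $G'=G$. □

**Proof of Theorem 3.1.** We first record two consequences of Lemma A.2. Fix $\delta>0$. If $G$ is determined, there is an $\epsilon>0$ such that

$$\|\Sigma(G')-\Sigma(G)\|\le\epsilon\quad\Longrightarrow\quad\mathcal D(G',G)\le\delta.\tag{B.3}$$

Otherwise a sequence of violations would have a limit point in $\mathscr I(G)$ other than $G$. If $G$ is complete, there is an $\epsilon>0$ such that (B.3) holds for all $G'$ with $R(G')\le R(G)+\epsilon$. This follows in the same way from Theorem 2.3(ii) and the weak continuity of $R$.

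Let $\widetilde G$ be the empirical distribution of $K_N$ independent draws from $G$. Then $\mathbb E\|\Sigma(\widetilde G)-\Sigma(G)\|\le K_N^{-1/2}$ and $\mathbb E[R(\widetilde G)]=R(G)$. So some realization satisfies

$$\|\Sigma(\widetilde G)-\Sigma(G)\|+\eta_NR(\widetilde G)\le K_N^{-1/2}+\eta_NR(G).$$

Comparing the criterion at $\widehat G$ with its value at this realization gives

$$\|\Sigma(\widehat G)-\Sigma(G)\|+\eta_NR(\widehat G)\le\eta_NR(G)+r_N,$$

where

$$r_N\equiv2\|\widehat\Sigma-\Sigma(G)\|+K_N^{-1/2}+N^{-1/2}=O_P\big(\min\{N,K_N\}^{-1/2}\big).$$

As $0\le R\le1$, we obtain $\|\Sigma(\widehat G)-\Sigma(G)\|\xrightarrow{P}0$, and (i) follows from (B.3). In case (ii) we also have $R(\widehat G)\le R(G)+r_N/\eta_N=R(G)+o_P(1)$, so the second version of (B.3) applies. □

**Proof of Theorem 3.2.** Part (i) is Markov's inequality. For (ii), every $G'\in\widehat{\mathscr C}$ satisfies

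$$\|\Sigma(G')-\Sigma(G)\|\le(\alpha N)^{-1/2}+\|\widehat\Sigma-\Sigma(G)\|=o_P(1),$$

so (B.3) applies. For (iii), take $G'\in\mathscr I(G)$ with $G'\neq G$. The data have the same distribution under both. A set with property (i) therefore contains both with probability at least $1-2\alpha>0$. □

**Proof of Theorem 4.1.** In each model $x\mapsto P_x$ is measurable and injective, and so it is a Borel isomorphism onto its image. We may thus regard $G$ as the distribution of $x$. We show that the sublevel sets $A$ of $x$, of its coordinates in Model 2, or of $\varsigma(x)^2$ in Model 3, are tail-closed. These sets generate the Borel $\sigma$-field. They also yield completeness, because $\mathsf Mu=0$ then forces $u$ to vanish outside each of them. Theorem 2.2(i) completes the proof.

Throughout, let $u\in\mathsf L_2(G)$ satisfy $\mathsf Mu\preceq\mathsf M1_A$. The variation measure then obeys $|\mathsf Mu|\le C\,\mathsf M1_A$.

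*Model 1.* Let $A=\{x\le a\}$ and put $\Phi_u(s)\equiv\int u(x)e^{xs-c(x)}\,\mathrm dG$. The density of $\mathsf Mu$ with respect to $\nu$ is $\Phi_u(t(y))$. Hence $|\Phi_u|\le C\Phi_{1_A}$ at almost every value of the statistic.

By Tonelli's theorem, $\Phi_{|u|+1}(s_0)<\infty$ for some $s_0$. Because $x$ is bounded above, $\Phi_u$ and $\Phi_{1_A}$ are finite and continuous on $[s_0,\infty)$. The inequality therefore holds at every support point above $s_0$, and so along a progression $s_1+n\delta$. With $\kappa\equiv ue^{xs_1-c(x)}G$, it gives

$$\Big|\int e^{n\delta x}\,\mathrm d\kappa\Big|\le C\Phi_{1_A}(s_1+n\delta)\le C\Phi_{1_A}(s_1)e^{n\delta a}.$$

By Lemma A.3, $u=0$ almost everywhere on $\{x>a\}$.

*Model 2.* By symmetry it suffices to treat $A=\{x_1\le a\}$. Integrate $e^{s'y}$ against $\mathsf Mu$ and divide by $\mathbb E[e^{s'\varepsilon}]$. This gives

$$\Big|\int ue^{s'x}\,\mathrm dG\Big|\le C\int_Ae^{s'x}\,\mathrm dG,\qquad s\in[0,\infty)^d.$$

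Take $s=(n,s_{-1})$ with $s_{-1}$ fixed. The right side is at most a constant times $e^{na}$. By Lemma A.3,

$$\int1_B(x_1)\,u(x)\,e^{s_{-1}'x_{-1}}\,\mathrm dG=0$$

for all Borel sets $B\subset(a,\infty)$ and all $s_{-1}\ge0$. By the uniqueness of Laplace transforms, $uG$ vanishes on every rectangle within $\{x_1>a\}$. Hence $u=0$ almost everywhere on that set.

*Model 3.* Index types by $v=\varsigma(x)^2$ and write $x=m(v)$. Extend $m$ to a continuous function on $\mathbb R$ with $|m|\le L$. Let $A=\{v\le a\}$ and $\kappa\equiv uG$. Fix $s\ge a$, and define a finite signed measure and its Laplace transform by

$$\kappa_s\equiv\int_{v>s}\mathcal N(m(v),v-s)\,\kappa(\mathrm dv),\qquad\Phi(z)\equiv\int_{v>s}e^{zm(v)+z^2(v-s)/2}\,\kappa(\mathrm dv).$$

For real $z$, integrating $e^{zy}$ against $\mathsf Mu$ gives

$$\Big|\int e^{zm(v)+z^2v/2}\,\kappa(\mathrm dv)\Big|\le Ce^{L|z|+az^2/2}.$$

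The part of this integral over $v\le s$ is at most a constant times $e^{L|z|+sz^2/2}$ in absolute value. Subtracting it and dividing by $e^{sz^2/2}$ shows that, on the real axis,

$$|\Phi(z)|\le C'e^{L|\operatorname{Re}z|}.\tag{B.4}$$

By the definition of $\Phi$, (B.4) also holds wherever $\operatorname{Re}z^2\le0$. The rest of the plane consists of four sectors of opening $\pi/4$, and $\Phi$ is entire of order at most two. By the Phragmén–Lindelöf principle, a function of order below four that is bounded on the edges of such a sector is bounded within it. Applying this to $\Phi(z)e^{\mp Lz}$ extends (B.4) to the whole plane. By the Paley–Wiener–Schwartz theorem (Hörmander, 1990, Theorem 7.3.1), this bound implies that $\kappa_s$ is supported in $[-L,L]$.

The measure $\kappa_s$ has density

$$\int_{v>s}\frac{1}{\sqrt{2\pi(v-s)}}\exp\Big(-\frac{(y-m(v))^2}{2(v-s)}\Big)\kappa(\mathrm dv).$$

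This is real analytic at every $y_0\ne m(s)$. To see this, put $c\equiv|y_0-m(s)|$ and consider complex $y$ with $|y-y_0|<c/4$. For $v$ near $s$ we have $|m(v)-m(s)|<c/4$, and so $\operatorname{Re}(y-m(v))^2\ge3c^2/16$. The integrand is therefore bounded uniformly in $v$ and in such $y$, which gives analyticity.

The density vanishes for $|y|>L$, and hence on both sides of $m(s)$. So $\kappa_s=0$, and its total mass $\kappa((s,\infty))$ is zero. As $s\ge a$ was arbitrary, $\kappa$ vanishes on $(a,\infty)$.

*Model 4.* Let $A=\{x\le a\}$ with $\underline x\le a<\overline x$, and put $\kappa\equiv uG$. The measure $\mathsf M1_A$ has no mass above $a$. Hence $\int f(y|x)\,\kappa(\mathrm dx)=0$ for almost every $y>a$. For $x>y$, Taylor's formula gives

$$f(y|x)=h(y,y)(x-y)^r+\int_y^x\frac{(x-s)^r}{r!}\,\partial_x^{r+1}f(y|s)\,\mathrm ds.$$

Define the bounded function $H(y)\equiv\int_{x>y}(x-y)^r\,\kappa(\mathrm dx)/r!$. Integrating the last display against $\kappa$ gives

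$$r!\,h(y,y)H(y)+\int_y^{\overline x}\partial_x^{r+1}f(y|s)\,H(s)\,\mathrm ds=0$$

for almost every $y\in(a,\overline x)$. Thus $|H(y)|\le C\int_y^{\overline x}|H(s)|\,\mathrm ds$, and Gronwall's inequality yields $H=0$ almost everywhere on $(a,\overline x)$. Also $H=0$ on $[\overline x,\infty)$. The distributional derivative of $H$ of order $r+1$ is $(-1)^{r+1}\kappa$, so $\kappa$ vanishes on $(a,\infty)$. □

**Proof of Theorem 4.2.** In (i), a support that is unbounded above contains an increasing arithmetic progression, so Model 1 applies. If it is unbounded below, change the signs of $x$ and $t$. If it is bounded, all likelihood ratios are bounded away from zero and infinity, and Theorem 2.2(ii) applies.

In (ii), sufficiency follows from Model 2, after a change of sign if needed. For necessity, write the density of $\varepsilon$ as $e^{-W}$ with $W$ convex. If the support is bounded above, or if the slope of $W$ tends to $+\infty$, then $\mathbb E[e^{s\varepsilon}]<\infty$ for all $s>0$. The mirror statement holds for the left tail. So, when the stated condition fails, $W$ is finite on $\mathbb R$ and Lipschitz. Then $W(y-x)-W(y-x')$ is bounded in $y$ for all $x$ and $x'$, and Theorem 2.2(ii) applies. □

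## REFERENCES

Allman, E. S., C. Matias, and J. A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37:3099–3132.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Bonhomme, S., K. Jochmans, and J.-M. Robin (2012). Nonparametric estimation of finite-mixture models. Manuscript. Revised version in *Journal of the Royal Statistical Society, Series B*, 78:211–229 (2016).

Bonhomme, S., T. Lamadon, and E. Manresa (2022). Discretizing unobserved heterogeneity. *Econometrica*, 90:625–643.

Canay, I. A., A. Santos, and A. M. Shaikh (2013). On the testability of identification in some nonparametric models with endogeneity. *Econometrica*, 81:2535–2559.

Curto, R. E. and L. A. Fialkow (1996). Solution of the truncated complex moment problem for flat data. *Memoirs of the American Mathematical Society*, 119(568).

Davis, C. (1957). A Schwarz inequality for convex operator functions. *Proceedings of the American Mathematical Society*, 8:42–44.

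Ethier, S. N. and T. G. Kurtz (1986). *Markov Processes: Characterization and Convergence*. Wiley.

Hall, P. and X.-H. Zhou (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Annals of Statistics*, 31:201–224.

Heckman, J. J. and B. Singer (1984). A method for minimizing the impact of distributional assumptions in econometric models for duration data. *Econometrica*, 52:271–320.

Hewitt, E. and L. J. Savage (1955). Symmetric measures on Cartesian products. *Transactions of the American Mathematical Society*, 80:470–501.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, second edition. Springer.

Hu, Y. and S. M. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76:195–216.

Jochmans, K., M. Henry, and B. Salanié (2017). Inference on two-component mixtures under tail restrictions. *Econometric Theory*, 33:610–635.

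Karlin, S. and L. S. Shapley (1953). Geometry of moment spaces. *Memoirs of the American Mathematical Society*, 12.

Kasahara, H. and K. Shimotsu (2014). Non-parametric identification and estimation of the number of components in multivariate mixtures. *Journal of the Royal Statistical Society, Series B*, 76:97–111.

Kwon, C. and E. Mbakop (2021). Estimation of the number of components of nonparametric multivariate finite mixture models. *Annals of Statistics*, 49:2178–2205.

Mikusiński, J. G. (1951). Remarks on the moment problem and a theorem of Picone. *Colloquium Mathematicum*, 2:138–141.

Ritchie, A., R. A. Vandermeulen, and C. Scott (2020). Consistent estimation of identifiable nonparametric mixture models from grouped observations. *Advances in Neural Information Processing Systems*, 33.

Teicher, H. (1963). Identifiability of finite mixtures. *Annals of Mathematical Statistics*, 34:1265–1269.

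Vandermeulen, R. A. and R. Saitenmacher (2022). Generalized identifiability bounds for mixture models with grouped samples. arXiv:2207.11164.

Vandermeulen, R. A. and C. D. Scott (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47:2704–2733.
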